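# Minimax Rates for High Dimensional Multivariate Regression via the Faber–Krahn Constant of the Precision Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how much the error precision matrix can help in estimating an $s$-sparse coefficient matrix in multivariate regression. For every diagonally dominant precision matrix, however ill conditioned, we show that the minimax squared error in high dimensions lies between constant multiples of $\kappa_s\, s\log d/n$ and $\kappa_{Cs}\, s\log d/n$. Here $\kappa_k$ is the best constant in a planar Faber–Krahn inequality over sets of at most $k$ responses. The two bounds match when $s$ is at least the number of responses, and at all sparsity levels on lattices. The upper bound is attained by a Dantzig selector whose $\ell_\infty$ constraint is replaced by a norm of BMO type. In contrast, the cardinality constrained maximum likelihood estimator can be polynomially worse than a Lasso that ignores the correlations.

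## 1 Introduction

Multivariate regression relates $m$ responses to $d$ predictors through the model

$$Y=XW^*+E. \tag{1.1}$$

Here $X\in\mathbb R^{n\times d}$ is the design and $W^*\in\mathbb R^{d\times m}$ has at most $s$ nonzero entries. The rows of $E$ are i.i.d. $N(0,\Sigma^*)$ and independent of $X$. The precision matrix $\Omega^*=\Sigma^{*-1}$ describes the dependence among the errors, and one hopes that modelling it improves the estimate of $W^*$. With this aim, Chen and Gu (2016) proposed the estimator

$$\min_{W,\ \Omega\succ0}\ -\log\det\Omega+\frac1n\operatorname{tr}\big[(Y-XW)\Omega(Y-XW)^\top\big]\quad\text{subject to}\quad\|W\|_0\le s_1,\ \|\Omega\|_0\le s_2, \tag{1.2}$$

together with a gradient method started from the multivariate Lasso. They assume that the spectrum of $\Omega^*$ lies in $[1/\nu,\nu]$. In their Remark 4.5, part of the advantage over the Lasso is a rate for $W^*$ that is free of $\nu$. However, their bound contains a contraction factor that depends on $\nu$. This leaves two questions. For which $\Omega^*$ is a rate free of $\nu$ possible, and does (1.2) attain it?

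We answer both questions for diagonally dominant $\Omega^*$. This class contains the band model in the experiments of Chen and Gu, positively equicorrelated errors, and all Gaussian free fields on weighted graphs. Define

$$\kappa_k(\Omega)=\max_{1\le|S|\le k}\frac1{|S|\,\lambda_{\min}(\Omega_{SS})},\qquad \Lambda_k(\Omega)=\min_{1\le|S|\le k}\lambda_{\min}(\Omega_{SS}),\qquad \bar\sigma^2=\max_{x}\Sigma^*_{xx}. \tag{1.3}$$

We omit the argument when it is $\Omega^*$. In units of $s\log d/n$, our results on the squared Frobenius error are as follows.

1. The minimax error lies between $c\kappa_s$ and $C\kappa_{Cs}$, whether or not $\Omega^*$ is known. So the white noise rate is attainable at all sparsity levels exactly when $\lambda_{\min}(\Omega^*_{SS})\gtrsim1/|S|$ for all $S$. This is the Faber–Krahn inequality of the plane, and it allows $\nu$ to be of order $m$.
2. If $s\ge m$, no estimator improves on the worst case error of the Lasso by more than a factor of order $\log m$. This factor is attained on the planar grid.
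3. The worst case error of (1.2) is at least $c/\Lambda_s$, even if $\Omega^*$ is supplied to it. On the planar grid with $s=m$, this exceeds the error of the Lasso by a factor of order $m/\log m$.

Section 2 discusses earlier work and Section 3 defines our estimator. Section 4 states the results, which are proved in Section 5. Section 6 works out the lattice case and shows that diagonal dominance cannot be replaced by sparsity of $\Omega^*$. Section 7 concludes.

**Notation.** We assume $d\ge2$. For a matrix, $\|\cdot\|_2$ and $\|\cdot\|_F$ are the spectral and Frobenius norms, while $\|\cdot\|_0$, $\|\cdot\|_1$ and $\|\cdot\|_{4/3}$ are entrywise. For $R\subset[d]$, $X_R$ consists of the columns of $X$ in $R$. For a $d\times m$ matrix $\Delta$, $\Delta_i$ is its $i$-th row and $\Delta_R$ consists of its rows in $R$. The matrix $|P|$ has entries $|P_{xy}|$, and squares of vectors are taken coordinatewise. The letters $c,C$ denote positive absolute constants that may change from line to line. In a hypothesis, $C$ is sufficiently large.

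## 2 Related Work

Joint likelihood estimation of $W^*$ and $\Omega^*$ was studied by Rothman et al. (2010), Lee and Liu (2012) and Chen and Gu (2016). Jain and Tewari (2015) and Chen and Banerjee (2016) quantify gains from the error covariance in related models, where the coefficients are shared across responses or the regressors of each response are known. None of these papers determines how the minimax error in (1.1) depends on $\Omega^*$.

Two general upper bounds are available. Treating the responses separately gives the factor $\bar\sigma^2$, as in Johnstone and Silverman (1997). Whitening and then using the prediction bound for best subset selection (Raskutti et al., 2011) gives $1/\Lambda_{2s}$. Section 6 shows that the smaller of the two can be polynomially too large.

Pathak and Ma (2024) find the minimax rate for the worst design with a given smallest singular value, and show that the Lasso misses it. The closest result for a specific covariance is due to Kotekal and Gao (2023), who determine the sparse estimation rate under equicorrelated noise. They also observe that the usual bound after whitening is poor. Correlation is known to help in detection (Hall and Jin, 2010), and subset selection is known to be suboptimal in Hamming loss (Jin et al., 2014). To our knowledge, rates for individual matrices in a class as large as the diagonally dominant one are new.

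Our tools come from several sources. The estimator is a variant of the Dantzig selector (Candès and Tao, 2007), and multiscale residual constraints appear in Frick et al. (2012). Ghosh and Mukherjee (2022) use heat flow to define a penalty on a graph of predictors. The passage from Faber–Krahn inequalities to heat kernel bounds follows Grigor'yan (1994) and Goel et al. (2006), and dyadic truncation follows Bakry et al. (1995). Lemma 5.3 is a form of interpolation between $L^1$ and BMO (Fefferman and Stein, 1972; for semigroups, Junge and Mei, 2012). Its proof uses Rota's martingale dilation as in Stein (1970), and the double cover of Gremban (1996).

## 3 The Proposed Algorithm

The Dantzig selector requires each row of $X^\top(Y-XW)/n$ to be small in $\ell_\infty$. We instead split each row into frequency bands, using the heat semigroup of a working precision matrix $A$. The lowest frequencies carry the most noise and little of any sparse vector, so they are left out. The remaining bands are controlled through local averages of their energy.

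---

**Algorithm 1** Dantzig Selector with a BMO Constraint

1. **Input:** a positive definite, diagonally dominant matrix $A$, and $K=2^J$ with $J\ge3$ an integer.
2. **Scale:** let $\theta$ be the smallest $t>0$ such that $\max_x[e^{-2^jtA}]_{xx}\le2^{3-j}$ for $j=0,\dots,J+1$.
3. **Filters:** $P_j=e^{-2^j\theta A}$, $\ H_j=(I-P_j)(I+P_j)^2(2I+P_j^2)$, $\ D_j=P_jH_j$.
4. **Norm:** for $f\in\mathbb R^m$,
$$\|f\|_*^2=\max\Big\{\|(I-P_2)^2f\|_\infty^2,\ \max_{1\le j\le J}\Big\||P_{j-1}|\sum_{i=1}^j(D_if)^2\Big\|_\infty\Big\}.$$
5. **Output:** a minimizer $\widehat W$ of $\|W\|_1$ subject to
$$\max_{i\le d}\big\|[X^\top(Y-XW)/n]_i\big\|_*\le\lambda:=C_0\sqrt{\theta\log(dmK)/n},$$
where $C_0$ is a sufficiently large absolute constant.

---

The conditions in Step 2 are monotone in $t$, so $\theta$ is found by bisection. Step 5 is a second order cone program of polynomial size. The combinatorial quantity $\kappa_K$ is never computed.

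If $\Omega^*$ is known, we take $A=\Omega^*$. Otherwise we run Algorithm 2 on an independent sample of size $n$.

---

**Algorithm 2** Working Precision Matrix

1. Compute $\widehat\Sigma$ in one of two ways.
   - (a) Let $W^{\rm init}$ minimize $\frac1{2n}\|Y-XW\|_F^2+\lambda_1\|W\|_1$, with $\lambda_1=12\bar\sigma\sqrt{\log(dm)/n}$. Set $\widehat\Sigma=(Y-XW^{\rm init})^\top(Y-XW^{\rm init})/n$.
   - (b) For $|R|\le s$, let $\widehat\Sigma_R=Y^\top(I-X_RX_R^{+})Y/n$ be the residual covariance after regression on $X_R$. Set $\widehat\Sigma=\widehat\Sigma_R$ for any such $R$ with $\widehat\Sigma_R\preceq2\widehat\Sigma_{R'}$ for all $|R'|\le s$.
2. **Output:** any diagonally dominant $A$ with $\widehat\Sigma^{-1}/64\preceq A\preceq\widehat\Sigma^{-1}/4$.

---

Option (a) uses the initial estimator of Chen and Gu. With it the whole procedure runs in polynomial time, since Step 2 is a semidefinite feasibility problem. Option (b) is an exhaustive search, but it needs fewer samples and no knowledge of $\bar\sigma$.

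## 4 Main Theory

We use two assumptions.

**Assumption 4.1.** $\Omega^*$ is positive definite and diagonally dominant: $\Omega^*_{xx}\ge\sum_{y\ne x}|\Omega^*_{xy}|$ for all $x$.

This places no restriction on the signs, the sparsity or the condition number of $\Omega^*$.

**Assumption 4.2.** The rows of $X$ are i.i.d. $N(0,\Sigma_X)$, with $I/\tau\preceq\Sigma_X\preceq I$.

Chen and Gu instead bound each row of $X$ by one in Euclidean norm. Taking traces shows that this forces $\tau\ge d$, so we use the Gaussian scaling, in which $\tau$ can stay bounded.

The first theorem is a lower bound. It holds for every positive definite $\Omega^*$.

**Theorem 4.3.** Suppose Assumption 4.2 holds and $d\ge Cs$. For every estimator $\widehat W$, which may use $\Omega^*$, there is an $s$-sparse $W^*$ such that with probability at least $1/2$,

$$\|\widehat W-W^*\|_F^2\ge c\,\kappa_s\frac{s\log(d/s)}n.$$

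The next two theorems give the upper bound.

**Theorem 4.4.** Suppose Assumption 4.2 holds, $K\ge C\tau s$ and $n\ge C\tau s\log d$. Let $A$ be a fixed diagonally dominant matrix with $\Omega^*/\beta\preceq A\preceq\Omega^*$. For every $s$-sparse $W^*$, with probability at least $1-(dm)^{-2}-Ce^{-cn}$, the output of Algorithm 1 satisfies

$$\|\widehat W-W^*\|_F^2\le C\beta\tau^3\,\kappa_K\frac{s\log(dmK)}n.$$

**Theorem 4.5.** Suppose Assumptions 4.1 and 4.2 hold. For option (a), let $n\ge C\big(m+\tau\bar\sigma^2\|\Omega^*\|_2\,s\log(dm)\big)$. For option (b), let $n\ge C(m+s\log d)$. With probability at least $1-(dm)^{-2}-Ce^{-cn}$, Algorithm 2 returns a matrix $A$ with $\Omega^*/256\preceq A\preceq\Omega^*$.

Let $\mathcal R$ be the infimum of all $\varepsilon^2$ such that some estimator has $\|\widehat W-W^*\|_F^2\le\varepsilon^2$ with probability at least $2/3$ for every $s$-sparse $W^*$.

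**Corollary 4.6.** Suppose Assumptions 4.1 and 4.2 hold, $d\ge C(s^2+m)$ and $n\ge C\tau s\log d$. Then, with $C_\tau$ depending only on $\tau$,

$$c\,\kappa_s\frac{s\log d}n\le\mathcal R\le C_\tau\,\kappa_{C\tau s}\frac{s\log d}n. \tag{4.1}$$

If also $n\ge Cm$, the upper bound is attained without knowledge of $\Omega^*$. If $s\ge m$, then $\mathcal R\asymp\kappa_m\,s\log d/n$. Moreover,

$$\kappa_m\le\bar\sigma^2\le(9+8\log m)\,\kappa_m, \tag{4.2}$$

so for $s\ge m$ the Lasso $W^{\rm init}$ is within a factor $C_\tau\log(2m)$ of $\mathcal R$.

**Remark 4.7.** The index on the right of (4.1) cannot be lowered to $s$ in general, because of the identifiability transition found by Kotekal and Gao (2023). Take $\Sigma^*=(1-\gamma)I+\gamma\mathbf 1\mathbf 1^\top$ with $\gamma\ge1/2$, and $s=m/2$. Then $\kappa_s\le2(1-\gamma)$, which tends to zero as $\gamma\to1$. But two $s$-sparse matrices can differ by $n^{-1/2}e_1\mathbf 1^\top/10$, and their laws then have Kullback–Leibler divergence at most $1/100$. Hence $\mathcal R\ge cm/n$.

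The last theorem shows that (1.2) is governed by $1/\Lambda_s$, which can exceed $\kappa_s$ by a factor of $s$.

**Theorem 4.8.** Suppose Assumptions 4.1 and 4.2 hold with $\Sigma_X=I$. Let $s_1\ge s$, $s_2\ge\|\Omega^*\|_0$, $d\ge(2s_1m)^C$ and $n\ge(2s_1m)^C\log d$. There is an $s$-sparse $W^*$ such that, with probability at least $3/4$, problem (1.2) has a global minimizer and every global minimizer $(\widetilde W,\widetilde\Omega)$ satisfies

$$\|\widetilde W-W^*\|_F^2\ge\frac{c}{\Lambda_s}\cdot\frac{s\log d}n.$$

The same holds if $\Omega$ is fixed at $\Omega^*$ in (1.2).

**Remark 4.9.** A row of $W^*$ that varies slowly over the graph of $\Omega^*$ can be large and still add little likelihood per nonzero entry. The estimator (1.2) then drops much of that row and spends its sparsity budget on noise. Theorem 4.8 concerns the global minimizer. It makes no claim about the iterates of Chen and Gu's algorithm, which need not reach that minimizer.

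## 5 Proof of the Main Theory

We first state six lemmas, which are proved in Appendix A. In the first three, $A$ is positive definite and diagonally dominant, and the notation is that of Algorithm 1.

**Lemma 5.1.** For all $t>0$, the row sums of $|e^{-tA}|$ are at most one. For every integer $k\ge1$,

$$\max_x[e^{-tA}]_{xx}\le\max\{8\kappa_k(A)/t,\ 4/k\}.$$

In particular, $\theta\le\kappa_K(A)$.

**Lemma 5.2.** Let $\xi$ be a centered Gaussian vector with $\operatorname{Cov}(\xi)\preceq\sigma^2A^{-1}$. For $u>0$,

$$\mathbb P\big\{\|\xi\|_*^2>C\sigma^2\theta(J+u)\big\}\le m(J+2)e^{-u}.$$

The number of scales $J$ is added to $u$ here, not multiplied by it. This is why no logarithm is lost in Theorem 4.4. The next lemma takes the place of the duality between $\ell_1$ and $\ell_\infty$.

**Lemma 5.3.** For all $f,g\in\mathbb R^m$,

$$\langle g,f\rangle\le\|g\|_1\|f\|_*+13\|g\|_{4/3}\big(\|f\|_*\|f\|_2\big)^{1/2}+4K^{-1/2}\|g\|_1\|f\|_2.$$

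The following two lemmas are standard facts about the design and the Lasso.

**Lemma 5.4.** Suppose Assumption 4.2 holds and $n\ge C\tau s\log d$. With probability at least $1-Ce^{-cn}$:

- (i) $\|X_R\|_2\le2\sqrt n$ whenever $|R|\le s$;
- (ii) $\|\Delta\|_F\le8\sqrt{\tau/n}\,\|X\Delta\|_F$ whenever $\|\Delta\|_1\le4\sqrt s\|\Delta\|_F$.

**Lemma 5.5.** Under the same conditions, with probability at least $1-(dm)^{-2}-Ce^{-cn}$, the matrix $\Delta=W^{\rm init}-W^*$ satisfies

$$\|X\Delta\|_F^2\le C\tau\bar\sigma^2s\log(dm),\qquad\|\Delta\|_F^2\le C\tau^2\bar\sigma^2s\log(dm)/n.$$

The last lemma says that $\Lambda_s$ is nearly attained by a flat vector.

**Lemma 5.6.** Under Assumption 4.1, there is $u\in[-1,1]^m$ with $N:=\#\{x:|u_x|=1\}\ge1$ such that

$$\|u\|_0\le\min\{s,16N\},\qquad u^\top\Omega^*u\le16\Lambda_sN.$$

*Proof of Theorem 4.3.* Let $S$ attain the maximum defining $\kappa_s$, and put $k=|S|$. There is a unit vector $v$ supported in $S$ with $v^\top\Omega^*v=1/(k\kappa_s)$. Let $r=\lfloor s/k\rfloor\ge s/(2k)$, and take the set $\mathcal V\subset\{0,1\}^d$ of Lemma B.4. For $\omega\in\mathcal V$ put

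$$W_\omega=a\,\omega v^\top,\qquad a^2=\frac{k\kappa_s\log(d/s)}{20n}.$$

These matrices are $s$-sparse, and their squared distances are at least $a^2r/2$. The Kullback–Leibler divergence between two of the resulting laws of $(X,Y)$ is

$$\frac{na^2}2(\omega-\omega')^\top\Sigma_X(\omega-\omega')\;v^\top\Omega^*v\le\frac{r\log(d/s)}{20}\le\frac14\log|\mathcal V|.$$

Since $d\ge Cs$, we also have $\log2\le\frac14\log|\mathcal V|$. By Fano's inequality, for some $\omega$ the squared error is at least $a^2r/8\ge\kappa_ss\log(d/s)/(320n)$ with probability at least $1/2$. □

*Proof of Theorem 4.4.* We work on the event of Lemma 5.4.

**Step 1: $W^*$ is feasible.** Given $X$, each row of $X^\top E/n$ is centered Gaussian with covariance at most $(4/n)\Sigma^*\preceq(4/n)A^{-1}$. Apply Lemma 5.2 with $u=J+3\log(dm)$ and take a union bound over the rows. Then $W^*$ is feasible except with probability $dm(J+2)e^{-u}\le(dm)^{-2}$.

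Put $\Delta=\widehat W-W^*$, $F=X^\top X\Delta/n$ and $\rho=\|X\Delta\|_F/\sqrt n$. Both $\widehat W$ and $W^*$ are feasible, so $\|F_i\|_*\le2\lambda$ for all $i$. The inequality $\|\widehat W\|_1\le\|W^*\|_1$ and Lemma 5.4 give

$$\|\Delta\|_1\le2\sqrt s\|\Delta\|_F,\qquad\|\Delta\|_F\le8\sqrt\tau\rho,\qquad\|F_R\|_F\le2\rho\ \text{ for }|R|\le s. \tag{5.1}$$

**Step 2: the error bound.** Apply Lemma 5.3 to each term of $\rho^2=\sum_i\langle\Delta_i,F_i\rangle$. Using $\|F_i\|_2\le2\rho$ in the last term,

$$\rho^2\le2\lambda\|\Delta\|_1+13\sqrt{2\lambda}\sum_i\|\Delta_i\|_{4/3}\|F_i\|_2^{1/2}+8\rho K^{-1/2}\|\Delta\|_1. \tag{5.2}$$

Order the rows by decreasing $\|\Delta_i\|_1$ and cut them into blocks $R_1,R_2,\dots$ of size $s$, the last possibly smaller. By Hölder's inequality within each block and (5.1), the sum in (5.2) is at most $\sqrt{2\rho}\sum_l\|\Delta_{R_l}\|_{4/3}$. For the first block,

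$$\|\Delta_{R_1}\|_{4/3}\le\|\Delta\|_1^{1/2}\|\Delta\|_F^{1/2}\le\sqrt2s^{1/4}\|\Delta\|_F.$$

For $l\ge2$,

$$\|\Delta_{R_l}\|_{4/3}\le s^{3/4}\max_{i\in R_l}\|\Delta_i\|_1\le s^{-1/4}\|\Delta_{R_{l-1}}\|_1.$$

Thus $\sum_l\|\Delta_{R_l}\|_{4/3}\le4s^{1/4}\|\Delta\|_F$, and (5.2) becomes

$$\rho^2\le32\lambda\sqrt{\tau s}\,\rho+C\sqrt{\lambda\tau}\,s^{1/4}\rho^{3/2}+128\sqrt{\tau s/K}\,\rho^2.$$

For $K\ge2^{16}\tau s$ the last term is at most $\rho^2/2$. It follows that $\rho\le C\tau\lambda\sqrt s$, and so $\|\Delta\|_F^2\le C\tau^3s\lambda^2$. Finally, $\theta\le\kappa_K(A)\le\beta\kappa_K(\Omega^*)$ by Lemma 5.1. □

*Proof of Theorem 4.5.* Apply Lemma B.1 with a union bound over supports. With probability at least $1-Ce^{-cn}$, for all $v\in\mathbb R^m$ and all $2s$-sparse $b\in\mathbb R^d$, not both zero,

$$\frac78\le\frac{\|Ev+Xb\|_2}{\sqrt{n(v^\top\Sigma^*v+b^\top\Sigma_Xb)}}\le\frac98. \tag{5.3}$$

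We claim that $\Sigma^*/4\preceq\widehat\Sigma\preceq4\Sigma^*$.

For option (a), note that $\bar\sigma^2\|\Omega^*\|_2\ge1$, so Lemma 5.5 applies. Together with the condition on $n$, it gives

$$\frac1n\|X(W^{\rm init}-W^*)v\|_2^2\le\frac{\|v\|_2^2}{16\|\Omega^*\|_2}\le\frac{v^\top\Sigma^*v}{16}.$$

The claim follows from (5.3) with $b=0$ and the triangle inequality.

For option (b), $nv^\top\widehat\Sigma_Rv$ is the minimum of $\|Ev+X(W^*v-b)\|_2^2$ over $b$ supported in $R$. By (5.3), $\widehat\Sigma_R\succeq(7/8)^2\Sigma^*$ for every $|R|\le s$. For the set $R^*$ of nonzero rows of $W^*$, we also have $\widehat\Sigma_{R^*}\preceq(9/8)^2\Sigma^*$. Since $(9/7)^2<2$, the set $R^*$ is an admissible choice. Every admissible $R$ has $\widehat\Sigma_R\preceq2\widehat\Sigma_{R^*}\preceq4\Sigma^*$, which proves the claim.

By the claim, $\Omega^*/16$ is feasible in Step 2, and every feasible $A$ lies between $\Omega^*/256$ and $\Omega^*$. □

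*Proof of Corollary 4.6.* Take the smallest admissible $K$. The condition on $d$ makes $\log(d/s)$ and $\log(dmK)$ comparable to $\log d$. So (4.1) follows from Theorems 4.3 and 4.4. For unknown $\Omega^*$, split the sample and use Theorem 4.5 with option (b). For $s\ge m$, both indices in (4.1) can be replaced by $m$.

The first inequality in (4.2) holds because

$$\lambda_{\min}(\Omega^*_{SS})^{-1}\le\operatorname{tr}\big[(\Omega^*_{SS})^{-1}\big]\le\operatorname{tr}\Sigma^*_{SS}\le|S|\bar\sigma^2.$$

For the second, write $\Sigma^*_{xx}=\int_0^\infty[e^{-t\Omega^*}]_{xx}\,dt$ and put $T=m\kappa_m$. Letting $k\to\infty$ in Lemma 5.1 bounds the integrand by $\min\{1,8\kappa_m/t\}$. So the integral over $[0,T]$ is at most $\kappa_m(1+8\log m)$. Since $\lambda_{\min}(\Omega^*)\ge1/T$, the integrand for $t>T$ is at most $(8/m)e^{-(t-T)/T}$, which contributes $8\kappa_m$. The statement about the Lasso now follows from Lemma 5.5. □

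*Proof of Theorem 4.8.* Write $L=\log d$. Take $u$ and $N$ from Lemma 5.6 and let $r=\lfloor s/\|u\|_0\rfloor$, so that $rN\ge s/32$. Let the first $r$ rows of $W^*$ equal $au^\top$, where $a^2=L/(512n\Lambda_s)$, and let the other rows vanish.

We whiten the problem by setting

$$G=E\Omega^{*1/2},\quad Z=X^\top G/\sqrt n,\quad V=\sqrt n\,W\Omega^{*1/2},\quad M=\Omega^{*-1/2}\Omega\,\Omega^{*-1/2}.$$

Let $V^*$ correspond to $W^*$, and put $U=V-V^*$. Then $\|V^*\|_F^2\le rNL/32$. For feasible $W$, the matrix $U$ has at most $2s_1$ nonzero rows.

Let $w$ be the unit vector along $\Omega^{*1/2}e_1$. For $T\subset[r]\times[m]$, let $\Pi_T$ be the orthogonal projection onto $\{W\Omega^{*1/2}:\operatorname{supp}W\subset T\}$. With probability at least $3/4$, the following hold for absolute constants $C_1,C_2$:

- (E1) $\|n^{-1}[X_R,G]^\top[X_R,G]-I\|_2\le\delta:=C_1\sqrt{s_1mL/n}$ for all $|R|\le2s_1$.
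- (E2) At least $3s_1$ indices $i$ satisfy $\langle Z_i,w\rangle^2\ge L/2$.
- (E3) $\|\Pi_TZ\|_F^2\le C_2|T|\log(2sm)$ for all $T\subset[r]\times[m]$.

Indeed, (E1) follows from Lemma B.1 and a union bound. For the other two, condition on $G$ with $I/2\preceq G^\top G/n\preceq2I$. The rows of $Z$ are then i.i.d. $N(0,G^\top G/n)$. The count in (E2) is binomial with mean at least $d\,\mathbb P(\chi_1^2\ge L)\ge d^{1/3}$, so Chebyshev's inequality gives (E2). For $|T|=q$, the variable $\|\Pi_TZ\|_F^2$ is stochastically dominated by $2\chi_q^2$, and there are at most $(sm)^q$ such sets. A Chernoff bound gives (E3).

**Step 1: $\widetilde\Omega$ is close to $\Omega^*$.** Up to an additive constant, the objective in (1.2) is

$$-\log\det M+\operatorname{tr}\big(MQ(U)\big),\qquad Q(U)=\tfrac1n(G-XU/\sqrt n)^\top(G-XU/\sqrt n).$$

By (E1), $Q(U)\succeq(1-\delta)(I+U^\top U/n)$ and $Q(0)\preceq(1+\delta)I$. The first bound makes the feasible sublevel sets compact, so a minimizer exists. Let $(\widetilde V,\widetilde M)$ be any minimizer, and let $\mu_1,\dots,\mu_m$ be the eigenvalues of $(1-\delta)\widetilde M$. Comparison with the feasible point $(V^*,I)$ gives

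$$\sum_j(\mu_j-1-\log\mu_j)\le m\delta-m\log(1-\delta)\le3m\delta.$$

The condition on $n$ makes $m\delta$ small. Hence $\|\widetilde M-I\|_2\le\eta:=C\sqrt{m\delta}$, with $\delta\le\eta\le1/11$. If $\Omega$ is fixed at $\Omega^*$, then $\widetilde M=I$ and this bound is trivial.

**Step 2: reduction to an orthogonal design.** Define

$$\Phi(V)=\operatorname{tr}\big[\widetilde M(U^\top X^\top XU/n-2Z^\top U)\big],\qquad\Phi_0(V)=\|U\|_F^2-2\langle Z,U\rangle.$$

The matrix $\widetilde V$ minimizes $\Phi$ over the feasible set. Let $V^0$ minimize $\Phi_0$ over the same set. By (E1), $\|Z_R\|_F\le B:=\sqrt{mn}\,\delta$ for $|R|\le2s_1$, and for feasible $V$,

$$|\Phi(V)-\Phi_0(V)|\le3\eta\|U\|_F^2+2\eta B\|U\|_F.$$

Both functions vanish at $V^*$, so $\Phi(\widetilde V)\le0$ and $\Phi_0(V^0)\le0$. This forces $\|U\|_F\le3B$ at both points. Since $B^2=C_1^2s_1m^2L$, the condition on $n$ gives

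$$\Phi_0(\widetilde V)\le\Phi_0(V^0)+66\eta B^2\le\Phi_0(V^0)+L/16. \tag{5.4}$$

**Step 3: an exchange argument.** Up to an additive constant,

$$\Phi_0(V)=\sum_i\big(\|V_i\|_2^2-2\langle Z_i+V_i^*,V_i\rangle\big).$$

Let $T$ be the support of $\widetilde W$ within the first $r$ rows, and put $q=|T|$. By (E3) and the condition on $d$, setting these rows to zero raises $\Phi_0$ by at most

$$\|\Pi_T(Z+V^*)\|_F^2\le2C_2q\log(2sm)+2\|V^*\|_F^2\le qL/4+rNL/16.$$

At least $s_1\ge q$ of the indices in (E2) lie outside $[r]$ and are zero rows of $\widetilde W$. For $q$ of them, set $V_i=\langle Z_i,w\rangle w$. Each such row uses one nonzero entry of $W$ and lowers $\Phi_0$ by at least $L/2$. The resulting matrix is feasible, so (5.4) implies

$$qL/2\le qL/4+rNL/16+L/16.$$

Thus $q\le(rN+1)/4\le rN/2$. So $\widetilde W$ vanishes on at least half of the $rN$ entries where $W^*$ has magnitude $a$, and

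$$\|\widetilde W-W^*\|_F^2\ge a^2rN/2\ge2^{-15}sL/(n\Lambda_s).\qquad\square$$

## 6 Examples

### 6.1 Lattice Errors

Index the responses by the box $\{1,\dots,\ell\}^p$, so that $m=\ell^p$ with $\ell\ge2$. Let $\Omega^*$ be $2pI$ minus the adjacency matrix of the box. Then $\nu\asymp m^{2/p}$, and $p=1$ is a band model. Constants in this subsection may depend on $p$.

The discrete Faber–Krahn inequality gives $\Lambda_k\asymp k^{-2/p}$ for $k\le m$. The lower bound follows from the isoperimetric inequality on $\mathbb Z^p$ and Cheeger's inequality, and subcubes give the upper bound. In particular $\kappa_{Cs}\asymp\kappa_s$ for all $s$. Standard Green's function estimates (Lawler and Limic, 2010) give $\bar\sigma^2\asymp m$, $\log m$ and $1$ for $p=1$, $p=2$ and $p\ge3$ respectively.

Call an estimator *separate* if each column of its output depends only on $X$ and the same column of $Y$. The best worst case factor for such estimators is of order $\bar\sigma^2$. The upper bound is Lemma 5.5, and the lower bound is Theorem 4.3 applied to the single noisiest response. Table 1 collects the results.

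| Error graph | Minimax | Best separate estimator (Lasso) | Estimator (1.2) |
|---|---|---|---|
| Path, $p=1$ | $k$ | $m$ | at least $k^2$ |
| Planar grid, $p=2$ | $1$ | $\log m$ | at least $k$ |
| Lattice, $p\ge3$ | $1$ | $1$ | at least $k^{2/p}$ |

**Table 1:** Order of the worst case squared error in units of $s\log d/n$, where $k=\min\{s,m\}$, under the conditions of Theorem 4.8.

On the path with $m=s^2$, both earlier upper bounds give the factor $s^2$, while the true factor is $s$. On the planar grid, Algorithm 1 attains the white noise rate although the marginal error variances are unbounded.

### 6.2 A Sparse Precision Matrix without Diagonal Dominance

Index the responses by a complete binary tree with $h\ge8$ levels, so that $m=2^h-1$. Define

$$(Bf)_x=f_x-\sum_{y\text{ child of }x}f_y,\qquad\Omega^*=B^\top B.$$

This matrix has at most five nonzero entries per row. Let $\ell=2^{h-1}$ be the number of leaves, $k=\lfloor\sqrt\ell/10\rfloor$ and $s=kh$.

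**Proposition 6.1.** Under Assumption 4.2, this model has $\kappa_m\le2h$ and $\mathcal R\ge k^2/(40n)$.

So $\mathcal R$ exceeds $\kappa_m\,s\log d/n$ by a factor of at least $c\sqrt m/(\log^2m\,\log d)$. The upper bound in (4.1) therefore fails by a polynomial factor when, for example, $d=m^2$. The proof adapts the lower bound for sparse linear functionals (see Collier et al., 2017).

*Proof.* Let $g=Bf$. Then $\|g\|_0\le2\|f\|_0$, and $f_x$ is the sum of $g$ over the subtree rooted at $x$. Each vertex lies in at most $h$ such subtrees. By Cauchy–Schwarz, $\|f\|_2^2\le2h\|f\|_0\|g\|_2^2$, which gives $\kappa_m\le2h$.

For a uniformly random set $S$ of $k$ leaves, let $W_S$ have first row $aB^{-1}\mathbf 1_S$ and zeros elsewhere, where $a^2=1/(10n)$. This matrix is $s$-sparse, and its entry at the root is $ak$. By Markov's inequality, the first column of $X$ has squared norm at most $10n$ with probability at least $0.9$. Given such an $X$, the $\chi^2$ divergence of the mixture over $S$ from the law under $W^*=0$ satisfies

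$$1+\chi^2\le\mathbb E\,e^{|S\cap S'|}\le\big(1+(e-1)k/\ell\big)^k\le e^{0.02}.$$

Here $S'$ is an independent copy of $S$, and we bounded the hypergeometric moment generating function by the binomial one. The total variation distance between the two laws of $(X,Y)$ is therefore at most $0.2$. So for $W^*=0$ or for some $W_S$, any estimator misses the root entry by at least $ak/2$ with probability at least $0.4$. □

## 7 Conclusions

Under diagonal dominance, the effect of the error precision matrix on sparse multivariate regression is measured by its Faber–Krahn constant. A convex program attains the resulting rate, while the cardinality constrained likelihood can miss it by a polynomial factor. Two questions remain open: which quantity replaces $\kappa_s$ for general precision matrices, and whether the sample size of option (b) in Theorem 4.5 suffices in polynomial time.

## A Proof of Technical Lemmas in Section 5

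For a symmetric diagonally dominant $A$, put $c_x=A_{xx}-\sum_{y\ne x}|A_{xy}|\ge0$. Then

$$f^\top Af=\sum_{x<y}|A_{xy}|\big(f_x+\operatorname{sgn}(A_{xy})f_y\big)^2+\sum_xc_xf_x^2. \tag{A.1}$$

Hence applying an odd 1-Lipschitz function to each coordinate of $f$ does not increase $f^\top Af$.

In Algorithm 1 we have $P_{j+1}=P_j^2$. Since $P_j$ is positive semidefinite, the choice of $\theta$ gives

$$|[P_j]_{xy}|\le2^{3-j}\quad\text{for }0\le j\le J+1. \tag{A.2}$$

All the filters are functions of $A$, so they commute. Comparing eigenvalues,

$$H_j^2\preceq144(I-P_j)\preceq144\cdot2^j\theta A. \tag{A.3}$$

### A.1 Proof of Lemma 5.1

For small $\epsilon>0$, the row sums of $|I-\epsilon A|$ are at most one. This property is preserved under products and limits, so it holds for $e^{-tA}$.

Write $\kappa=\kappa_k(A)$. Fix $x$, and put $f=e^{-tA}e_x$ and $v(t)=\|f\|_2^2=[e^{-2tA}]_{xx}$. Then $\|f\|_1\le1$. Let $g=\operatorname{sgn}(f)(|f|-v/4)_+$. We have $\|g\|_0\le4/v$. Also $g_y^2\ge f_y^2-v|f_y|/2$ for every $y$, so $\|g\|_2^2\ge v/2$. If $v\ge4/k$, then $g$ is $k$-sparse, and (A.1) gives

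$$v/2\le\kappa\|g\|_0\,g^\top Ag\le(4\kappa/v)\,f^\top Af.$$

Since $v'=-2f^\top Af$, this implies $(1/v)'\ge1/(4\kappa)$. The function $v$ is decreasing, so $v(t)\le\max\{4\kappa/t,4/k\}$. Replacing $t$ by $t/2$ proves the stated bound.

For $k=K$ and $t=2^j\kappa_K(A)$, the bound equals $2^{3-j}$ whenever $j\le J+1$. Hence $\theta\le\kappa_K(A)$. □

### A.2 Proof of Lemma 5.2

Write $\xi=\sigma A^{-1/2}\Gamma\zeta$, where $\|\Gamma\|_2\le1$ and $\zeta$ is standard normal. By (A.3),

$$D_iA^{-1}D_i\preceq144\cdot2^i\theta P_{i+1}.$$

By (A.2), each coordinate of $D_i\xi$ therefore has variance at most $576\sigma^2\theta$ for $i\le J$. Fix $j\le J$ and $x$, and consider the seminorm

$$\psi(f)=\Big(\sum_y|[P_{j-1}]_{xy}|\sum_{i=1}^j(D_if)_y^2\Big)^{1/2}.$$

The weights sum to at most one, so $\mathbb E\psi(\xi)^2\le576\sigma^2\theta J$. Each weight is at most $2^{4-j}$, so for every $z\in\mathbb R^m$,

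$$\psi(A^{-1/2}z)^2\le2^{4-j}\sum_{i=1}^j144\cdot2^i\theta\|z\|_2^2\le C\theta\|z\|_2^2.$$

Thus $\psi(\xi)$ is a $C\sigma\sqrt\theta$-Lipschitz function of $\zeta$. By Gaussian concentration, $\psi(\xi)^2\le C\sigma^2\theta(J+u)$ except with probability $e^{-u}$.

Finally, $(I-P_2)^4A^{-1}\preceq4\theta I$. So each coordinate of $(I-P_2)^2\xi$ has square at most $8\sigma^2\theta u$ except with probability $2e^{-u}$. A union bound completes the proof. □

### A.3 Proof of Lemma 5.3

**Step 1: decomposition.** The polynomial identity $z^2(1-z^2)^2(2+z^2)=(1-z^4)^2-(1-z^2)^2$ gives

$$(P_j-P_{j+1})D_j=(I-P_{j+2})^2-(I-P_{j+1})^2.$$

Summing over $j$,

$$I=(I-P_2)^2+\sum_{j=1}^J(P_j-P_{j+1})D_j+P_{J+2}(2I-P_{J+2}).$$

The first term contributes at most $\|g\|_1\|f\|_*$ to $\langle g,f\rangle$. For the last term, note that $\|P_{J+2}e_x\|_2^2=[P_{J+3}]_{xx}\le[P_{J+1}]_{xx}\le4/K$. It therefore contributes at most $2\|P_{J+2}g\|_2\|f\|_2\le4K^{-1/2}\|g\|_1\|f\|_2$.

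By Cauchy–Schwarz and Hölder, the middle term contributes at most $\|\gamma_1\|_{4/3}\|\gamma_2\|_4$, where, coordinatewise,

$$\gamma_1=\Big(\sum_{j=1}^J\big((P_j-P_{j+1})g\big)^2\Big)^{1/2},\qquad\gamma_2=\Big(\sum_{j=1}^J(D_jf)^2\Big)^{1/2}.$$

**Step 2: the bound on $\gamma_2$.** We have $D_jf=P_{j-1}(P_{j-1}H_jf)$. By Cauchy–Schwarz and Lemma 5.1, $(D_jf)^2\le|P_{j-1}|(P_{j-1}H_jf)^2$ coordinatewise. Since $|P_{j-1}|$ is symmetric,

$$\|\gamma_2\|_4^4\le2\sum_{j=1}^J\Big\langle(D_jf)^2,\sum_{i=1}^j(D_if)^2\Big\rangle\le2\|f\|_*^2\sum_{j=1}^J\|P_{j-1}H_jf\|_2^2.$$

By (A.3), $P_{j-1}^2H_j^2\preceq144(P_j-P_{j+1})$, and these bounds telescope. Hence $\|\gamma_2\|_4^4\le288\|f\|_*^2\|f\|_2^2$.

**Step 3: the bound on $\gamma_1$.** Define a continuous time Markov chain $(\zeta_t)$ on $[m]\times\{\pm1\}$ as follows. From $(x,\epsilon)$ it jumps to $(y,-\operatorname{sgn}(A_{xy})\epsilon)$ at rate $|A_{xy}|$ for $y\ne x$, and to $(x,-\epsilon)$ at rate $c_x/2$. The rates are symmetric, so the chain is reversible for the uniform law. We start it from that law.

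Write $\widetilde g(x,\epsilon)=\epsilon g_x$. The generator maps $\widetilde g$ to $-\widetilde{Ag}$. By reversibility and the Markov property,

$$M_j:=\mathbb E\big[\widetilde g(\zeta_0)\mid\zeta_t,\ t\ge2^j\theta\big]=\widetilde{P_jg}(\zeta_{2^j\theta}),\qquad\mathbb E[M_j\mid\zeta_0]=\widetilde{P_{j+1}g}(\zeta_0).$$

So $M_J,M_{J-1},\dots,M_0$ is a martingale, and $\mathbb E[M_{j-1}-M_j\mid\zeta_0]$ is the lift of $(P_j-P_{j+1})g$ evaluated at $\zeta_0$. Jensen's inequality and Lemma B.3 give

$$\frac{\|\gamma_1\|_{4/3}^{4/3}}m\le\mathbb E\Big(\sum_{j=1}^J(M_{j-1}-M_j)^2\Big)^{2/3}\le3^{4/3}\,\mathbb E|M_0|^{4/3}\le3^{4/3}\frac{\|g\|_{4/3}^{4/3}}m.$$

Thus $\|\gamma_1\|_{4/3}\le3\|g\|_{4/3}$. The lemma follows because $3\cdot288^{1/4}<13$. □

### A.4 Proof of Lemma 5.4

Part (i) follows from Lemma B.1, the bound $\Sigma_X\preceq I$ and a union bound over $R$. For (ii), apply Lemma B.2 to each column of $\Delta$ and use Minkowski's inequality:

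$$\frac{\|\Delta\|_F}{4\sqrt\tau}\le\frac{\|X\Delta\|_F}{\sqrt n}+9\sqrt{\frac{\log d}n}\,\|\Delta\|_1.$$

Under the stated conditions, the last term is at most $\|\Delta\|_F/(8\sqrt\tau)$. □

### A.5 Proof of Lemma 5.5

Condition on an $X$ satisfying Lemma 5.4. Each entry of $X^\top E/n$ is Gaussian with variance at most $4\bar\sigma^2/n$. So all entries have magnitude at most $\lambda_1/2$, except with probability $(dm)^{-2}$.

Let $T=\operatorname{supp}W^*$ and $\rho=\|X\Delta\|_F/\sqrt n$. Comparing the Lasso objective at $W^{\rm init}$ and at $W^*$ gives

$$\rho^2\le\lambda_1\Big(3\sum_{(i,x)\in T}|\Delta_{ix}|-\sum_{(i,x)\notin T}|\Delta_{ix}|\Big).$$

Hence $\|\Delta\|_1\le4\sqrt s\|\Delta\|_F$ and $\rho^2\le3\lambda_1\sqrt s\|\Delta\|_F$. Lemma 5.4(ii) gives $\|\Delta\|_F\le8\sqrt\tau\rho$, so $\rho\le24\lambda_1\sqrt{\tau s}$. Both claims follow. □

### A.6 Proof of Lemma 5.6

Let $v$ be an $s$-sparse unit vector with $v^\top\Omega^*v=\Lambda_s$. For $i\in\mathbb Z$ define

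$$\phi_i(z)=\operatorname{sgn}(z)\min\{(|z|-2^i)_+,2^i\},\qquad v^{(i)}=\phi_i(v),\qquad N_i=\#\{x:|v_x|\ge2^i\}.$$

The functions $\phi_i$ are odd and nondecreasing, and they sum to the identity. Therefore $\sum_i(\phi_i(z)-\phi_i(z'))^2\le(z-z')^2$, and (A.1) gives $\sum_iv^{(i)\top}\Omega^*v^{(i)}\le\Lambda_s$.

Summing a geometric series for each coordinate shows that $b=\sum_i4^iN_i$ lies in $[1/3,4/3]$. Consequently,

$$\sum_i\Big(\frac{v^{(i)\top}\Omega^*v^{(i)}}{\Lambda_s}+4^iN_i\Big)\le1+b\le4b=16\sum_i4^iN_{i+1}.$$

So there is an $i$ with $N_{i+1}\ge1$ whose term on the left is at most $16\cdot4^iN_{i+1}$. Take $u=2^{-i}v^{(i)}$. Then $N=N_{i+1}$, $\|u\|_0\le N_i\le\min\{s,16N\}$, and $u^\top\Omega^*u\le16\Lambda_sN$. □

## B Additional Auxiliary Lemmas

**Lemma B.1** (Davidson and Szarek, 2001). Let $k\le n$. With probability at least $1-2e^{-t^2/2}$, all singular values of an $n\times k$ matrix with i.i.d. $N(0,1)$ entries lie within $\sqrt k+t$ of $\sqrt n$.

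**Lemma B.2** (Raskutti et al., 2010, Theorem 1). Let $X$ have i.i.d. $N(0,\Sigma_X)$ rows, with the diagonal entries of $\Sigma_X$ at most one. With probability at least $1-Ce^{-cn}$, for all $b\in\mathbb R^d$,

$$\frac{\|Xb\|_2}{\sqrt n}\ge\frac14\|\Sigma_X^{1/2}b\|_2-9\sqrt{\frac{\log d}n}\,\|b\|_1.$$

**Lemma B.3** (Burkholder, 1988). For a real martingale $Z_0,\dots,Z_J$ and $1<p\le2$,

$$\Big\|\Big(\sum_{j=1}^J(Z_j-Z_{j-1})^2\Big)^{1/2}\Big\|_{L^p}\le\frac1{p-1}\|Z_J\|_{L^p}.$$

**Lemma B.4** (Massart, 2007, Lemma 4.10). For integers $d\ge4r\ge4$, there is a set $\mathcal V\subset\{0,1\}^d$ of vectors with exactly $r$ ones, with pairwise Hamming distances at least $r/2$, such that $\log|\mathcal V|\ge\frac r5\log(d/r)$.
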